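\documentclass[onecolumn]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=30mm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{col}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac1n\sum}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Robust Elastic Net Regression with Corrupted Rows and Cells:\\ Sharp Cell Tolerance and Near-Minimax Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust elastic net of Liu, Lin and Yang estimates a $k$-sparse vector $\beta^*\in\R^p$ from $n\gtrsim k\log p$ samples when a fraction $O(1/(k\log p))$ of the data is corrupted. Later methods tolerate much more if the corruption is confined to a few rows. If a different fraction $\eta$ of the cells is corrupted in every column and the covariance is unknown, the known guarantees still stop near $\eta=1/k$. We give a convex estimator that tolerates $\eta\asymp1/\sqrt{k\log k}$, and we prove that no estimator is consistent beyond this order. The signal-dependent error falls from $\eta k\log p\,\|\beta^*\|_2$ to at most $\eta\log(1/\eta)\|\beta^*\|_1$. A finer form of the bound is optimal around every $\beta^*$ up to a factor $\log(1/\eta)$, and up to constants when the noise is weak. The estimator needs neither the noise level nor a norm of $\beta^*$. With $n\gtrsim k^2\log p$ samples it also tolerates a constant fraction of arbitrary rows at the same time.
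\end{abstract}

\section{Introduction}
A regression vector with $k$ nonzero entries can be estimated from about $k\log p$ observations of $p$ variables. Data sets with many variables are rarely clean, however, and they go wrong in two ways. A whole observation may be invalid, which corrupts a \emph{row} of the data matrix. Alternatively, each variable may be recorded wrongly now and then, which corrupts scattered \emph{cells}. When $p$ is large, a tiny fraction of bad cells per column is enough to leave no row intact.

Robust methods follow the same division. One family discards or reweights rows. It can tolerate a constant fraction of bad rows, but its guarantees require most rows to be clean. The other family estimates each entry of the Gram matrix robustly and passes the result to a Lasso-type program. Such a method does not care whether the errors in different columns share a row.

The robust elastic net (REN) of Liu, Lin and Yang \cite{LLY} belongs to the second family. It combines the trimmed inner products of Chen, Caramanis and Mannor \cite{CCM} with the elastic net \cite{ZH}. Consider a well-conditioned sub-Gaussian design, noise level $\sigma$ and corrupted fraction $\eta$. In its Lasso case, the main theorem of \cite{LLY} gives
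\begin{equation}\label{old}
\|\hat\beta-\beta^*\|_2\lesssim\sigma\sqrt{\frac{k\log p}{n}}+\sigma\eta\sqrt k\log p+\eta k\log p\,\|\beta^*\|_2
\qquad\text{if }\ \eta\lesssim\frac1{k\log p}.
\end{equation}
The other cases add a term and assume a sparse covariance matrix. The theorem is stated for rows. Its proof uses only entrywise error bounds, so it carries over to cells once the trimming level is doubled. It has three limitations.
\begin{itemize}
\item Tolerance: the admissible fraction is below $1/k$, however many samples are available.
\item Bias: the error grows like $\eta k\|\beta^*\|_2$, even without noise.
\item Tuning: the program is nonconvex, and its radius must equal $\|\beta^*\|_1$.
\end{itemize}

The factor $k$ arises in two steps. An entrywise error $\eta$ in the Gram matrix becomes an error $\eta\|\beta^*\|_1$ in each coordinate of the gradient, and passing to the $l_2$ norm costs another $\sqrt k$. We avoid the second step by working with residuals. After clipping, bad cells move the residuals by about $\eta\|\beta^*\|_1$ on average. Such a perturbation has a correlation of about the same size with \emph{every} sparse direction of the design. A Huber loss that selects its own scale turns this observation into an estimator.

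\subsection{Related Work}
For corrupted rows, Gao \cite{Gao} showed that the minimax error for Gaussian designs is $\sigma(\sqrt{k\log(ep/k)/n}+\eps)$, where $\eps$ is the fraction of bad rows. From $k\log p$ samples, trimmed hard thresholding \cite{LLC} tolerates $\eps\lesssim1/(\sqrt k\log(np))$. From roughly $k^2$ samples, polynomial-time methods tolerate constant $\eps$ \cite{BDLS,LSLC}, and there is evidence that they need this many \cite{BB}. For unknown covariance, Sasai and Fujisawa \cite{SF} obtain the outlier term $\sigma\sqrt\eps$ from about $k^2\log p$ samples. Liu and Novikov \cite{LN} obtain $\sigma\eps^{1-1/q}$ from roughly $k^q$ samples for even $q$, and they allow heavier tails than we do. None of these results covers data in which every row is corrupted.

Cell corruption was formalized in \cite{AVYZ}, and its adversarial form is the distributed corruption of \cite{CCM}. For \emph{identity} covariance, marginal correlations tolerate $\eta\lesssim1/(\sqrt k\log p)$ \cite{CCM}. Diakonikolas, Diakonikolas, Kane, Lee and Pittas \cite{DDKLP} determined the optimal error, as a function of $\|\beta^*\|_2$, for non-sparse regression with standard Gaussian covariates. For \emph{general unknown} covariance, the best guarantees we know come from entrywise covariance estimates \cite{CCM,LLY,LohTan}. Up to logarithms they have the form \eqref{old}.

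We borrow several ideas. Screening the covariates before Huber regression is due to Pensia, Jog and Loh \cite{PJL}, with sparse versions in \cite{SF,LN}. Our loss is Huber's loss with a concomitant scale \cite{Owen}. Related square-root losses are used against corrupted responses in \cite{MNW}, and the unsquared elastic net penalty appears in \cite{RO}. Perturbations that are small on average in every direction are studied in \cite{ZJS,PP}. Lower bounds by couplings that change few coordinates and preserve the response appear in \cite{DDKLP}.

\subsection{Contributions}
\begin{itemize}
\item We raise the tolerated fraction of cells under unknown covariance from about $1/k$ to $1/\sqrt{k\log k}$, still with $n\asymp k\log p$. We also remove a factor $\sqrt k$ from the signal-dependent error (Theorem~\ref{main}). The new threshold is sharp, including its logarithm (Corollary~\ref{threshold}).
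\item We identify how the error depends on the individual coefficients of $\beta^*$, and we prove a corresponding lower bound around every $\beta^*$ (Theorem~\ref{lower}).
\item We give a convex screening step that separates bad rows from bad cells. With it, the row rates of \cite{SF,LN} for sub-Gaussian designs hold together with the optimal amount of cell corruption.
\end{itemize}

\section{Robust Elastic Net Regression for Rows and Cells}
\subsection{Problem Setup}
The clean data are $n$ independent copies of
\[
y_i=\ip{x_i}{\beta^*}+\xi_i,\qquad \|\beta^*\|_0\le k,
\]
where $\xi_i$ is independent of $x_i$ and $\E|\xi_i|\le\sigma$. The matrix $X$ has rows $x_i^T$. We assume $p\ge3$ and $\log n\le p$.

\begin{mydef}[Row and Cell Corruption]
Let $\eps,\eta\in[0,1/4]$. After seeing the clean data, an adversary replaces a set $\cO$ of at most $\eps n$ rows of $(X,y)$. It then changes at most $\eta n$ further entries in each of the $p+1$ columns. All new values are arbitrary.
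\end{mydef}

\begin{mydef}[Sub-Gaussian Design]\label{design}
The vector $x_i$ has mean zero and unknown covariance $\Sigma$, with $\Sigma_{jj}\le1$ and $\mu_1I\preceq\Sigma\preceq\mu_2I$ for some $\mu_1>0$. For all $v$, we have $\E e^{\ip{x_i}{v}}\le e^{K^2\|v\|_\Sigma^2/2}$, where $\|v\|_\Sigma^2=v^T\Sigma v$.
\end{mydef}

After rescaling, the designs of \cite{LLY} satisfy Definition~\ref{design} with $K=\sigma_x/\sqrt{\lambda_{\min}(\Sigma_x)}$. Every Gaussian design has $K=1$. We call a design \emph{well conditioned} if $K$, $1/\mu_1$ and $\mu_2$ are bounded by constants. Comparisons of rates with earlier work refer to this case.

\subsection{The Estimator}
The estimator has an order $q\in\{1,2,4,6,\dots\}$, where $q=1$ means that no rows are screened. Put $s=k/\mu_1$ and $\rho=\sqrt{\log p/n}$, and define
\begin{equation}\label{gamma}
\gamma=\sqrt s\,\rho+\eta\sqrt{s\log(1/\eta)}+R,\qquad
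R=\begin{cases}\eps\sqrt{s\log(1/\eps)},&q=1,\\[2pt]
\eps^{1-1/q}\big(\sqrt{\mu_2/\mu_1}+\sqrt s\,\rho^{1/q}\big),&q\ge2.\end{cases}
\end{equation}
Let $\nu=\gamma/\sqrt s$. Expressions such as $\eta\sqrt{\log(1/\eta)}$ are zero at $\eta=0$. Unless stated otherwise, constants depend only on $K$ and $q$. We write $\|\cdot\|_{\max}$ for the largest absolute entry.

\paragraph{Clipping.}
Let $\zeta=\rho+\eta+\eps$ if $q=1$, and $\zeta=\rho+\eta$ otherwise. Clip every observed covariate to $[-L,L]$, where $L=3K\sqrt{\log(1/\zeta)}$. Call the resulting rows $x_i^c$.

\paragraph{Screening, for $q\ge2$.}
Bad cells can raise the second moment along a $k$-sparse unit vector to order $\eta k$, using different rows for different directions. We therefore bound the moments of a nearby matrix $Z$ instead of those of the data. Consider the polytope of pairs $(w,Z)\in[0,1]^n\times\R^{n\times p}$ with
\begin{equation}\label{polytope}
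\sum_i(1-w_i)\le\eps n,\qquad \avg_i|w_ix^c_{ij}-z_{ij}|\le C_0\nu\quad\text{for all }j.
\end{equation}
Let $\Phi(Z)$ be the least $h\ge0$ for which some $q$-tensor $E$ with $\|E\|_{\max}\le h\rho$ makes
\begin{equation}\label{sos}
h\mu_2^{q/2}\|v\|_2^q+\ip{E}{v^{\otimes q}}-\avg_i\ip{z_i}{v}^q
\end{equation}
a sum of squares of polynomials in $v$. For $q=2$ this reads $Z^TZ/n\preceq h\mu_2I+E$. Minimize $\Phi$ over \eqref{polytope} to within an additive error of $1$. Then replace by zeros every row with $w_i<1/2$, including its response.

\paragraph{Fitting.}
Let $(\bar X,\bar y)$ be the data after these steps. With $a=1/(512K^4)$, define
\begin{equation}\label{loss}
\mathcal L(z)=\max_{\|u\|_\infty\le1,\ \|u\|_2^2\le an}\frac{\ip uz}{n}
=\min_{o\in\R^n}\Big\{\sqrt{\frac an}\,\|z-o\|_2+\frac{\|o\|_1}{n}\Big\}.
\end{equation}
For $\alpha\in[0,1]$ and $\lambda=C_\lambda\nu$, the estimator $\hat\beta$ is any minimizer of
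\begin{equation}\label{program}
F(\beta)=\mathcal L(\bar y-\bar X\beta)+\lambda\big(\|\beta\|_1+(1-\alpha)\sqrt k\,\|\beta\|_2\big).
\end{equation}

\subsection{The Algorithm}
Algorithm~\ref{alg} collects the steps. It never uses $\sigma$ or a norm of $\beta^*$. For $q=1$ and $\alpha=1$ it does not use $k$, $\mu_1$ or $\mu_2$ either.

\begin{algorithm}[h]
\caption{Robust Elastic Net for Rows and Cells}\label{alg}
\begin{algorithmic}[1]
\REQUIRE corrupted data; $\eps,\eta,K,k,\mu_1,\mu_2$; $q,\alpha$
\STATE Clip the covariates to $[-L,L]$.
\STATE If $q\ge2$, minimize $\Phi$ over \eqref{polytope} and zero the rows with $w_i<1/2$.
\STATE Return a minimizer $\hat\beta$ of \eqref{program}.
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees}
This section states the statistical error bound, the lower bound and the optimization error bound. The proofs follow the concluding remarks.

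\subsection{Preliminaries}
Let $|\beta|_{(1)}\ge|\beta|_{(2)}\ge\cdots$ be the sorted magnitudes of $\beta$, and let $\tail_t(\beta)=\sum_{j>t}|\beta|_{(j)}$.

\begin{mydef}[Cell Bias]
With $c$ the constant of Theorem~\ref{main}, set
\[
B=\eta\sqrt{\log(1/\eta)}\,\Big(\sum_j\min\{|\beta^*_j|,\sigma\}+\tail_{c/\eta}(\beta^*)\Big).
\]
\end{mydef}
Each of the $c/\eta$ largest coefficients counts for at most $\sigma$, however large it is. The reason is that their columns together spoil only a fraction $c$ of the rows.

\subsection{Statistical Error Bound}
\begin{thm}\label{main}
There are positive constants $c,C,C_0,C_\lambda$ such that the following holds. Suppose that $\gamma\le c$ and $n\ge(\log p)^{q-1}$. Then, with probability at least $1-p^{-2}$, for every corruption and every $\alpha\in[0,1]$,
\begin{equation}\label{bound}
\sqrt{\mu_1}\,\|\hat\beta-\beta^*\|_2\le\|\hat\beta-\beta^*\|_\Sigma\le C\Big(\sigma\gamma+B\sqrt{\log(e+\sigma/B)}\Big).
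\end{equation}
The last term is zero if $B=0$. In particular,
\begin{equation}\label{simple}
\|\hat\beta-\beta^*\|_\Sigma\lesssim\sigma\gamma+\eta\log(1/\eta)\|\beta^*\|_1,
\end{equation}
and $\hat\beta=\beta^*$ if $\sigma=0$ and $\eta k\le c$.
\end{thm}

\begin{rem}
For a well-conditioned design and $q=1$, the conditions are $n\gtrsim k\log p$ and $\eps,\eta\lesssim1/\sqrt{k\log(ek)}$. The error is at most a constant times
\[
\sigma\sqrt{\frac{k\log p}{n}}+\sigma\sqrt k\Big(\eps\sqrt{\log(1/\eps)}+\eta\sqrt{\log(1/\eta)}\Big)+\eta\log(1/\eta)\|\beta^*\|_1 .
\]
Since $\|\beta^*\|_1\le\sqrt k\|\beta^*\|_2$, this improves both the condition and the last term of \eqref{old} by a factor $\sqrt k$. Bad rows cause no signal-dependent error. Keeping the $k$ largest entries of $\hat\beta$ at most doubles the $l_2$ error, and then the $l_1$ error is at most $\sqrt{2k}$ times the $l_2$ error. The bound for $q=1$ does not involve $\mu_2$, so it also covers equicorrelated Gaussian designs such as those simulated in \cite{LLY}.
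\end{rem}

\begin{rem}
For $q=2$, the admissible fraction of rows is $\eps\lesssim\min\{1,\sqrt n/(k\sqrt{\log p})\}$. For even $q$ and $n\ge k^q\log p$, we have $R\lesssim\eps^{1-1/q}$. This is the rate of \cite{SF} for $q=2$ and of \cite{LN} for $q\ge4$. Both were obtained for $\eta=0$, whereas here $\eta$ may be of order $1/\sqrt{k\log k}$.
\end{rem}

\begin{col}\label{threshold}
Consider all designs in Definition~\ref{design}, with $K$, $1/\mu_1$ and $\mu_2$ fixed and sufficiently large. Let $\eps=0$, $k\to\infty$ and $k\log p=o(n)$. An estimator with
\[
\|\hat\beta-\beta^*\|_2=o_P(\sigma+\|\beta^*\|_2)
\]
uniformly over the model exists if and only if $\eta\sqrt{k\log k}\to0$. In that case Algorithm~\ref{alg} with $q=1$ is such an estimator.
\end{col}

Under the covariance assumption of \cite{LLY}, the row term improves further.

\begin{col}\label{sparse}
Suppose that $\Sigma$ is known, or that it is unknown with at most $d$ nonzero entries per column. With the modified screening of Section~\ref{sec:sparse}, Theorem~\ref{main} holds for $q=2$ with
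\[
R=\eps\sqrt{\log(1/\eps)/\mu_1}+\sqrt{\eps s\rho}.
\]
In the second case the constants may depend on $d$.
\end{col}

\begin{rem}
For a well-conditioned design and $n\ge k^2\log p/\eps^2$, this gives $R\lesssim\eps\sqrt{\log(1/\eps)}$. For unknown sparse covariance and $\eta=0$, the bound of \cite{LSLC} is $\sqrt\eps$.
\end{rem}

\subsection{Lower Bound}
\begin{thm}\label{lower}
Let $k\ge2$, $\eps=0$, $\eta\sqrt{k\log(1/\eta)}\le1$ and $\eta n\ge6\log(3k)$. Fix any $k$-sparse $\beta$ and any $\sigma\ge0$. For each of (i) and (ii) below, there are a $k$-sparse $\beta'$ and two models, with regression vectors $\beta$ and $\beta'$, such that every estimator has $l_2$ error at least $\|\beta-\beta'\|_2/2$ with probability at least $1/3$ in one of the two corrupted models. Both designs are well conditioned, both noises are Gaussian with variance at most $\sigma^2$, and all constants are absolute.
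\begin{itemize}
\item[(i)] The designs are Gaussian, and
\[
\|\beta-\beta'\|_2\gtrsim\sigma\eta\sqrt k+\eta\sum_j\min\{|\beta_j|,\sigma\}+\eta\tail_{5/\eta}(\beta).
\]
\item[(ii)] The designs are sub-Gaussian, and $\|\beta-\beta'\|_2\gtrsim\eta\sqrt{\log(1/\eta)}\tail_{5/\eta}(\beta)$.
\end{itemize}
\end{thm}

\begin{rem}
The indices $c/\eta$ and $5/\eta$ agree after a constant-factor change of $\eta$. In that sense, part (i) matches all the cell terms of \eqref{bound} up to a factor $\log(1/\eta)$. If $\sigma\le\eta\tail_{c/\eta}(\beta^*)$, the whole right side of \eqref{bound} is of order $\eta\sqrt{\log(1/\eta)}\tail_{c/\eta}(\beta^*)$, and part (ii) matches it up to constants. The terms $\sigma\sqrt{k\log(ep/k)/n}$ and $\sigma\eps$ are known to be necessary \cite{RWY,Gao}. Hence the full bound is minimax up to logarithms when $\eps=0$, and also in Corollary~\ref{sparse} when $n\ge k^2\log p/\eps^2$.
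\end{rem}

\subsection{Optimization Error Bound}
\begin{thm}\label{opt}
On the event of Theorem~\ref{main}, every $\tilde\beta$ with $F(\tilde\beta)\le\min F+\omega$ satisfies \eqref{bound} with $\omega/\gamma$ added to the right side. For fixed $q$, the screening and such a $\tilde\beta$ can be computed in time polynomial in the input size and $\log(1/\omega)$.
\end{thm}

\section{Concluding Remarks}
With unknown covariance, sparse regression tolerates a fraction of bad cells of order $1/\sqrt{k\log k}$, and no more. A convex program attains this order from $k\log p$ samples. Two gaps remain. The noise-dependent cell terms are determined only up to a factor $\log(1/\eta)$. For general unknown covariance, our row term is $\eps^{1-1/q}$ and not $\eps$. This study is theoretical, and we have not optimized the constants.

\section{Proof of Theorem 1}
Define
\[
f(m)=m\sqrt{1+\log_+(1/m)},\qquad N(v)=\gamma\|v\|_\Sigma+\nu\|v\|_1 .
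\]
The function $f$ is increasing and $f(m)/m$ is nonincreasing, so $f$ is subadditive. Since $s\ge k\ge1$, definition \eqref{gamma} and the smallness of $c$ give
\begin{equation}\label{basic}
\rho\le\zeta\le\nu,\qquad k\zeta^2\le1,\qquad L\ge1,\qquad f(\eps)+f(\eta)\le C\gamma .
\end{equation}
We use at most $3p+10$ events. Each concerns only the clean data and fails with probability at most $p^{-10}$. Their intersection has probability at least $1-p^{-2}$, and we work on it.

\subsection{Technical Lemmas}
The first two lemmas are standard facts about the clean data. The last two bound the effect of the corruption on the design and on the residuals.

\begin{lemma}\label{contraction}
Fix a $1$-Lipschitz $\phi$ with $\phi(0)=0$, and $M>0$. With probability at least $1-p^{-10}$,
\[
\sup_{\|v\|_1\le M}\Big|\avg_i\phi(\ip{x_i}v)-\E\phi(\ip{x_1}v)\Big|\le CM\rho .
\]
\end{lemma}
\begin{proof}
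Let $D$ be $n$ times the supremum, and let $\varsigma_i$ be independent random signs. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} give, for $u>0$,
\[
\E e^{uD}\le\E\exp\Big(4uM\Big\|\sum_i\varsigma_ix_i\Big\|_\infty\Big)\le2p\,e^{8u^2M^2K^2n}.
\]
Take $u=\rho/(MK)$ and apply Markov's inequality.
\end{proof}

For $\tau>0$, let $\psi_\tau(z)$ be $z/\tau$ clipped to $[-1,1]$. Let $\psi_0=\operatorname{sign}$.

\begin{lemma}\label{clean}
The following hold for all $v\in\R^p$.
\begin{itemize}
\item[(a)] If $b\in[0,1]^n$ and $\avg_ib_i\le m\le1$, then $\avg_ib_i|\ip{x_i}v|\le C\big(f(m)\|v\|_\Sigma+\rho\|v\|_1\big)$.
\item[(b)] If $\rho\|v\|_1\le c_1\|v\|_\Sigma$, then at least $12an$ indices have $|\ip{x_i}v|\ge\|v\|_\Sigma/4$.
\item[(c)] For all $\tau\ge0$, we have $\big|\avg_i\psi_\tau(\xi_i)\ip{x_i}v\big|\le C\rho\|v\|_1$.
\end{itemize}
\end{lemma}
\begin{proof}
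(a) Fix $m$, and scale $v$ so that $f(m)\|v\|_\Sigma+\rho\|v\|_1=f(m)$. Put $\theta=K\sqrt{2\log(e/m)}$ and $\phi(z)=(|z|-\theta)_+$. Then $b_i|z|\le b_i\theta+\phi(z)$, and $\E\phi(\ip{x_1}v)\le Cm$ because $\|v\|_\Sigma\le1$. Lemma~\ref{contraction} with $M=f(m)/\rho$ bounds the sum by $Cf(m)$. Take a union bound over the at most $3p$ powers of two in $[1/(2n),1]$, and round $m$ up. This also covers $m<1/n$, because $f(1/n)\le C\rho$ and $\|v\|_\Sigma\le\|v\|_1$.

(b) Let $\|v\|_\Sigma=1$. Since $\E\ip{x_1}v^4\le16K^4$, the Paley--Zygmund inequality gives $P(|\ip{x_1}v|\ge1/2)\ge9/(256K^4)\ge16a$. Let $\phi(z)$ be $0$ for $|z|\le1/4$, be $1$ for $|z|\ge1/2$, and be linear in between. Apply Lemma~\ref{contraction} to $\phi/4$ with $M=c_1/\rho$. For small $c_1$, the empirical mean of $\phi$ is at least $12a$.

(c) Condition on the noise, and order the indices by decreasing $|\xi_i|$. For every $\tau$, the numbers $|\psi_\tau(\xi_i)|$ form a nonincreasing sequence in $[0,1]$. Summation by parts gives
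\[
\Big|\sum_i\psi_\tau(\xi_i)x_{ij}\Big|\le\max_{l\le n}\Big|\sum_{i\le l}\operatorname{sign}(\xi_i)x_{ij}\Big|.
\]
By Doob's inequality, the right side exceeds $u$ with probability at most $2e^{-u^2/(2nK^2)}$. Take $u=Cn\rho$ and a union bound over $j$.
\end{proof}

\begin{lemma}\label{designerr}
If $C_0$ is large enough, then $\frac1n\|(\bar X-X)v\|_1\le CN(v)$ for all $v$.
\end{lemma}
\begin{proof}
We have $P(|x_{ij}|>L)\le2\zeta^{9/2}$ and $\E(|x_{ij}|-L)_+\le C\zeta$. Lemma~\ref{contraction} with $M=1$ then gives $\avg_i(|x_{ij}|-L)_+\le C\zeta$ for all $j$. Moreover,
\[
|x^c_{ij}-x_{ij}|\le(|x_{ij}|-L)_++2L\cdot\mathbf 1\{\text{entry }(i,j)\text{ was changed}\}.
\]
For $q=1$, the average of the left side over any column is at most $C\zeta+2(\eps+\eta)L\le C\nu$, which proves the lemma.

Let $q\ge2$. The same inequality gives
\begin{equation}\label{column}
\avg_{i\notin\cO}|x^c_{ij}-x_{ij}|\le C\zeta+2\eta L\le C_0\nu\quad\text{for all }j.
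\end{equation}
Hence $w_i^*=\mathbf 1\{i\notin\cO\}$ and $z_i^*=w_i^*x_i$ satisfy \eqref{polytope}. To bound $\Phi(Z^*)$ we use two published results.
\begin{itemize}
\item If a centered vector $x$ is sub-Gaussian with parameter $\kappa$ in every unit direction and $q$ is even, then $(C\kappa\sqrt q)^q\|v\|_2^q-\E\ip xv^q$ is a sum of squares, with $C$ absolute \cite[Theorem 1.6]{DHPT}. Here $\kappa=K\sqrt{\mu_2}$. For $q=2$ the statement is immediate.
\item If $Y_i$ are i.i.d.\ and centered with $\E\exp(|Y_i|^{2/q})\le2$, then $|\avg_iY_i|\le C_q(\sqrt{u/n}+u^{q/2}/n)$ with probability at least $1-2e^{-u}$ \cite[Theorem 3.1]{KC}.
\end{itemize}
Let $E=\avg_ix_i^{\otimes q}-\E x_1^{\otimes q}$. Apply the second result to each entry, rescaled by a constant, with $u=(q+11)\log p$. Since $n\ge(\log p)^{q-1}$, we get $\|E\|_{\max}\le C\rho$. For this $E$ and $Z^*$, the polynomial \eqref{sos} equals
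\[
\big(h\mu_2^{q/2}\|v\|_2^q-\E\ip{x_1}v^q\big)+\avg_{i\in\cO}\ip{x_i}v^q .
\]
By the first result, it is a sum of squares for a constant $h$. So the computed pair $(w,Z)$ has $\Phi(Z)\le C$. Nonnegativity of \eqref{sos} and H\"older's inequality give
\begin{equation}\label{holder}
\avg_{i\in\cO}|\ip{z_i}v|\le C\eps^{1-1/q}\big(\sqrt{\mu_2}\|v\|_2+\rho^{1/q}\|v\|_1\big)\le CN(v).
\end{equation}

Let $U$ consist of $\cO$ and the zeroed rows, so that $|U|\le3\eps n$. By \eqref{column}, rows outside $U$ contribute at most $C_0\nu\|v\|_1$ to $\frac1n\|(\bar X-X)v\|_1$. By Lemma~\ref{clean}(a) and \eqref{basic}, $\avg_{i\in U}|\ip{x_i}v|\le CN(v)$. Finally, a row $\bar x_i$ with $i\in U$ is nonzero only if $i\in\cO$ and $w_i\ge1/2$. For such a row,
\[
|\ip{\bar x_i}v|\le2|\ip{z_i}v|+2|\ip{w_ix_i^c-z_i}v|.
\]
By \eqref{holder} and \eqref{polytope}, these terms contribute at most $CN(v)$.
\end{proof}

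Define the perturbation of the residuals and its size at scale $\tau>0$ by
\[
\delta=\bar y-\bar X\beta^*-\xi,\qquad m(\tau)=\avg_i\min\{|\delta_i|/\tau,1\}.
\]

\begin{lemma}\label{residual}
There is an $m_0$ with $f(m_0)\le C\gamma$ such that, for all $\tau>0$,
\[
m(\tau)\le m_0+\eta\sum_j\min\{2L|\beta_j^*|/\tau,1\}.
\]
\end{lemma}
\begin{proof}
Call row $i$ exceptional if it lies in $\cO$, was zeroed, has a changed response, or has $|x_{ij}|>L$ for some $j$ in the support of $\beta^*$. The last event has probability at most $2k\zeta^{9/2}\le2\zeta^2$. Since $n\zeta^2\ge\log p$, a Chernoff bound shows that it occurs in at most $C\zeta^2n$ rows. So the exceptional fraction is at most $m_0=3\eps+\eta+C\zeta^2$, and $f(m_0)\le C\gamma$ by \eqref{basic}.

In any other row, $\delta_i=\sum_j(x_{ij}-\bar x_{ij})\beta_j^*$. Only changed cells contribute, and each contributes at most $2L|\beta_j^*|$ in absolute value. The claim follows because $z\mapsto\min\{z,1\}$ is subadditive and each column has at most $\eta n$ changed cells outside $\cO$.
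\end{proof}

\subsection{Main Proof}
For use in Theorem~\ref{opt}, we assume only that
\begin{equation}\label{weakopt}
F(\hat\beta)\le F(\beta)+N(\beta-\hat\beta)\quad\text{for all }\beta .
\end{equation}
Every minimizer of $F$ has this property. Put $v=\hat\beta-\beta^*$, $r=\|v\|_\Sigma$ and $t=\bar Xv$. We may assume $r>0$. The fitted residual is $\hat\xi=\bar y-\bar X\hat\beta=\xi+\delta-t$.

\paragraph{Step 1: optimality.}
By \eqref{weakopt} and subdifferential calculus, there is a maximizer $u$ in \eqref{loss} at $z=\hat\xi$ for which $\bar X^Tu/n$ is a subgradient of the penalty at $\hat\beta$ plus a subgradient of $N$ at $0$. The penalty at $\hat\beta$ exceeds its value at $\beta^*$ by at least $\lambda(\|v\|_1-3\sqrt k\|v\|_2)$. Since $\sqrt k\|v\|_2\le\sqrt s\,r$,
\begin{equation}\label{kkt}
\avg_iu_it_i\ge\lambda\big(\|v\|_1-3\sqrt s\,r\big)-N(v).
\end{equation}
By Lagrange duality, there is a $\hat\tau\ge0$ such that each $u_i$ maximizes $z\hat\xi_i-\hat\tau z^2/2$ over $z\in[-1,1]$, and $\|u\|_2^2=an$ if $\hat\tau>0$. Thus $u_i=\psi_{\hat\tau}(\hat\xi_i)$, except that $u_i$ may be any point of $[-1,1]$ when $\hat\tau=\hat\xi_i=0$.

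\paragraph{Step 2: an inequality for each row.}
Define
\[
T=\max\{\hat\tau,r\},\qquad b_i=\min\{|\delta_i|/T,1\},\qquad A_i=\big(u_i-\psi_{\hat\tau}(\xi_i)\big)t_i,
\]
and let $G=\{i:|u_i|\le1/2,\ |t_i|\ge r/8\}$. We claim that
\begin{equation}\label{row}
A_i\le3(|t_i|+r)b_i-\frac{r^2}{128T}\mathbf 1\{i\in G\}.
\end{equation}
If $|t_i|>|\delta_i|$, then $\hat\xi_i-\xi_i=\delta_i-t_i$ is nonzero with sign opposite to $t_i$. Monotonicity gives $A_i\le0$. If $|t_i|\le|\delta_i|$, there are three cases.
\begin{itemize}
\item If $b_i=1$, then $A_i\le2|t_i|b_i$.
\item If $b_i<1$ and $T=\hat\tau$, then $A_i\le|t_i||\delta_i-t_i|/T\le2|t_i|b_i$.
\item If $b_i<1$ and $T=r$, then $A_i\le2|\delta_i|=2rb_i$.
\end{itemize}
So $A_i\le2(|t_i|+r)b_i$ always. This proves \eqref{row} for $i\notin G$. It also proves it when $|\delta_i|>r/16$, because then $rb_i\ge r^2/(16T)$.

Now let $i\in G$ and $|\delta_i|\le r/16$. Then $A_i\le0$ and $|\hat\xi_i-\xi_i|\ge r/16$. Since $|u_i|\le1/2$,
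\[
|u_i-\psi_{\hat\tau}(\xi_i)|\ge\min\Big\{\frac12,\frac r{16\hat\tau}\Big\}\ge\frac r{16T}.
\]
This includes the case $\hat\tau=0$, in which $\hat\xi_i=0$ and $\xi_i\ne0$. Hence $A_i\le-r^2/(128T)$, and \eqref{row} is proved.

\paragraph{Step 3: the error in terms of the scale.}
The average of the $b_i$ is $m(T)$. Lemma~\ref{clean}(a),(c) and Lemma~\ref{designerr} give
\[
\avg_ib_i|t_i|\le Cf(m(T))r+CN(v),\qquad \avg_i\psi_{\hat\tau}(\xi_i)t_i\le CN(v).
\]
Averaging \eqref{row} and using \eqref{kkt}, we obtain
\[
\lambda\big(\|v\|_1-3\sqrt s\,r\big)+\frac{|G|}n\frac{r^2}{128T}\le C_1\big(f(m(T))r+N(v)\big),
\]
where $C_1$ does not depend on $\lambda$. Choose $C_\lambda=C_1+1$ and write $\Theta=\gamma+f(m(T))$. Then
\begin{equation}\label{cone}
N(v)+\frac{|G|}n\frac{r^2}{128T}\le C\Theta r .
\end{equation}

Suppose that $\Theta\le c_2$ for a small constant $c_2$. Then $\rho\|v\|_1\le N(v)\le c_1r$, so at least $12an$ indices have $|\ip{x_i}v|\ge r/4$. By Lemma~\ref{designerr} and Markov's inequality, at most $4an$ indices have $|t_i-\ip{x_i}v|>r/8$. At most $4an$ indices have $|u_i|>1/2$, because $\|u\|_2^2\le an$. Thus $|G|\ge4an$, and \eqref{cone} gives $r\le CT\Theta$. If instead $\Theta>c_2$, then $r\le T\le T\Theta/c_2$. In both cases,
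\begin{equation}\label{scale}
r\le C_2T\big(\gamma+f(m(T))\big).
\end{equation}

\paragraph{Step 4: bounding the scale.}
Let $V=\eta L\tail_{c/\eta}(\beta^*)$. We show that $T\le C_3(\sigma+V)$ for a large constant $C_3\ge4/a$. Suppose not. In Lemma~\ref{residual}, bound the $\lfloor c/\eta\rfloor$ largest terms by $1$ and the others by $2L|\beta_j^*|/T$. This gives
\[
m(T)\le C\gamma+c+2/C_3 .
\]
By taking $C_3$ large and $c$ small, we can make $m(T)$ and $\Theta$ smaller than any given constant. By \eqref{scale}, the same is true of $r/T$. In particular $r<T$, so $T=\hat\tau>0$ and $\|u\|_2^2=an$.

If $\sigma>0$, Hoeffding's inequality gives $\avg_i\min\{a|\xi_i|/(4\sigma),1\}\le a/4+C\rho\le a/2$. Hence $\avg_i\min\{|\xi_i|/T,1\}\le a/2$, which is also true if $\sigma=0$. Lemma~\ref{clean}(a) with $m=1$, Lemma~\ref{designerr} and \eqref{cone} give $\avg_i|t_i|\le Cr$. Therefore
\[
a=\avg_iu_i^2\le\avg_i\min\Big\{\frac{|\xi_i+\delta_i-t_i|}{T},1\Big\}\le\frac a2+m(T)+\frac{Cr}T<a,
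\]
a contradiction.

\paragraph{Step 5: conclusion.}
Recall that $L\le3K\sqrt{\log(1/\eta)}$. If $V>\sigma$, then $r\le T\le2C_3V\le CB$, which proves \eqref{bound}.

Otherwise $\sigma>0$ and $T\le\tau:=2C_3\sigma$. The function $z\mapsto z\,m(z)$ is nondecreasing and $m$ is nonincreasing, so $z\mapsto zf(m(z))$ is nondecreasing. We may therefore replace $T$ by $\tau$ in \eqref{scale}. Lemma~\ref{residual} gives $m(\tau)\le m_0+CB/\sigma$. By subadditivity, $r\le C\sigma(\gamma+f(B/\sigma))$, which again proves \eqref{bound}.

For \eqref{simple}, note that $B\sqrt{\log(e+\sigma/B)}$ increases with $B$. Considering $B\ge\sigma\eta$ and $B<\sigma\eta$ separately, it is at most $C(B+\sigma\eta)\sqrt{\log(1/\eta)}$. Now use $B\le2\eta\sqrt{\log(1/\eta)}\|\beta^*\|_1$. Finally, if $\sigma=0$ and $\eta k\le c$, then $B=0$ and $\hat\beta=\beta^*$. \qed

\section{Proof of Corollary 1}
If $\eta\sqrt{k\log k}\to0$, then $\eta\sqrt{k\log(1/\eta)}\to0$, and so $\gamma\to0$. Since $B\le2\gamma\|\beta^*\|_2$, the right side of \eqref{bound} is at most $C(\sigma+\|\beta^*\|_2)\gamma\sqrt{\log(e+1/\gamma)}$. This proves sufficiency.

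Conversely, suppose that $\eta\ge\eta':=u/\sqrt{k\log k}$ along a subsequence, for a fixed $u\in(0,1]$. For large $k$ we have $\frac12\log k\le\log(1/\eta')\le\log k$ and $n\ge k$, so Theorem~\ref{lower}, proved below, applies with $\eta'$. Take $\sigma=0$, and let $\beta$ have $k$ entries equal to $1/\sqrt k$. Then $\tail_{5/\eta'}(\beta)\ge\sqrt k/2$ for large $k$, and part (ii) gives $D:=\|\beta-\beta'\|_2\gtrsim u$. Both vectors have norm at most $1+D$. So in one of the two models, the relative error is at least $D/(2+2D)$ with probability at least $1/3$. \qed

\section{Proof of Corollary 2}\label{sec:sparse}
We may assume $\eps>0$. Let $b=C(\eps\log(1/\eps)+\eta\log(1/\eta)+\rho)$. We first find $\Sigma_+$ with $\Sigma\preceq\Sigma_+\preceq\Sigma+CbI$. If $\Sigma$ is known, take $\Sigma_+=\Sigma$.

Otherwise clip the observed covariates at $L'=3K\sqrt{\log(1/(\eps+\eta+\rho))}$ and form their Gram matrix, divided by $n$. Each entry has three sources of error.
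\begin{itemize}
\item Corruption changes it by at most $2(\eps+2\eta)L'^2$.
\item Sampling changes it by at most $C\rho$, by Bernstein's inequality and a union bound.
\item Clipping biases it by at most $C(\eps+\eta+\rho)$, by Cauchy--Schwarz.
\end{itemize}
So every entry is within $b$ of the corresponding entry of $\Sigma$. Set the entries of magnitude at most $b$ to zero, and call the result $\hat\Sigma$. Then $\hat\Sigma-\Sigma$ is symmetric, is supported on the support of $\Sigma$, and has entries of magnitude at most $2b$. Its operator norm is at most $2db$, and we take $\Sigma_+=\hat\Sigma+2dbI$.

The modified screening minimizes $\|E\|_{\max}$, to within $\rho$, subject to \eqref{polytope} and $Z^TZ/n\preceq\Sigma_++E$. This is a semidefinite program. The pair $(w^*,Z^*)$ from Lemma~\ref{designerr} is feasible with $E=X^TX/n-\Sigma$, so the solution has $\|E\|_{\max}\le C\rho$. The relations \eqref{basic} remain true for the new $R$. The only step of Theorem~\ref{main} that needs a new proof is the bound $\avg_{i\in\cO}|\ip{z_i}v|\le CN(v)$ in \eqref{holder}.

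Scale $v$ so that $N(v)=\gamma$. Then $\|v\|_\Sigma\le1$ and $\|v\|_1\le\sqrt s$. Let $z_i^\circ=z_i\mathbf 1\{i\notin\cO\}$. For $i\notin\cO$,
\[
z_i-x_i=(z_i-w_ix_i^c)+w_i(x_i^c-x_i)-(1-w_i)x_i .
\]
By \eqref{polytope}, \eqref{column} and Lemma~\ref{clean}(a) with $m=2\eps$, we get $\avg_i|\ip{z_i^\circ-x_i}v|\le C\gamma$.

Put $\theta=2K\sqrt{\log(1/\eps)}$ and $H(z)=\min\{z^2,\theta^2\}$. This function is $2\theta$-Lipschitz, and Cauchy--Schwarz gives $\E H(\ip{x_1}v)\ge\|v\|_\Sigma^2-C\eps$. By Lemma~\ref{contraction} with $M=\sqrt s$,
\[
\avg_{i\notin\cO}\ip{z_i}v^2\ge\avg_iH(\ip{z_i^\circ}v)\ge\avg_iH(\ip{x_i}v)-C\theta\gamma\ge\|v\|_\Sigma^2-C\theta\gamma .
\]
The semidefinite constraint bounds $\avg_i\ip{z_i}v^2$ by $\|v\|_\Sigma^2+Cb/\mu_1+Cs\rho$. Subtracting and applying Cauchy--Schwarz,
\[
\Big(\avg_{i\in\cO}|\ip{z_i}v|\Big)^2\le C\eps\big(b/\mu_1+s\rho+\theta\gamma\big)\le C\gamma^2 .
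\]
The last step uses $1/\mu_1\le s$ and $\eps\eta\log(1/\eta)\le\eps^2\log(1/\eps)+\eta^2\log(1/\eta)$. \qed

\section{Proof of Theorem 2}
After permuting coordinates and changing signs, assume $\beta_1\ge\dots\ge\beta_k\ge0$ and $\beta_j=0$ for $j>k$. Put $g=\lceil2/\eta\rceil$, so that $g\le3/\eta$ and $2g+1\le5/\eta$. The designs below have eigenvalues between two absolute constants. To obtain $\Sigma_{jj}\le1$ as well, apply the constructions to $\beta/C$ and divide the covariates by $C$.

It suffices to couple one observation $(x,y)$ from the first model with one observation $(x',y)$ from the second, with the same response, so that
\begin{equation}\label{couple}
P(x_j\ne x_j')\le\eta/2\ \text{ for }j\le k,\qquad x_j=x_j'\ \text{ for }j>k.
\end{equation}
Indeed, draw $n$ independent coupled pairs. By a Chernoff bound, some column has more than $\eta n$ differences with probability at most $ke^{-\eta n/6}\le1/3$. In the first model, the adversary outputs the second sample whenever its budget allows. In the second model it does nothing. The two observed laws are then within total variation distance $1/3$, and Le Cam's two-point argument gives the claim.

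\subsection{Gaussian Designs}
Let $x\sim\mathcal N(0,I)$ and $\xi=\sigma x_0$, where $x_0$ is an independent standard normal variable. A Gaussian vector with identity covariance can be \emph{moved by} a vector $u$ as follows. Keep its component orthogonal to $u$, and couple its component along $u$ maximally with a shifted copy. The result is Gaussian with identity covariance, and its mean has increased by $u$. It differs from the original by a multiple of $u$, and it differs at all with probability at most $\|u\|_2/2$.

We give one construction for each term in (i), assuming that the term is positive, and use the largest.

\paragraph{The term $\sigma\eta\sqrt k$.}
Form $\lfloor k/2\rfloor$ disjoint pairs in $\{1,\dots,k\}$. On the $l$th pair choose a vector $u_l\perp\beta$ of norm $\eta$, and let $h=\sum_lu_l$. Then $\|h\|_2=\eta\sqrt{\lfloor k/2\rfloor}\le1$. Given $x_0$, move $x$ successively by the vectors $x_0u_l$. The result $x'$ satisfies \eqref{couple} and $\ip{x'}\beta=\ip x\beta$. The pair $(x',x_0)$ has the law of $(x+x_0h,x_0)$. Hence $x'$ has covariance $I+hh^T$, and regressing $\xi$ on $x'$ gives
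\[
y=\ip{x'}{\beta'}+\xi',\qquad\beta'=\beta+\frac{\sigma h}{1+\|h\|_2^2}.
\]
Here $\xi'$ is Gaussian, is independent of $x'$, and has variance at most $\sigma^2$.

\paragraph{The other two terms.}
Treat $x_0$ as an unobserved coordinate with coefficient $\beta_0=\sigma$, so that $y=\sum_{j\ge0}\beta_jx_j$. Fix an index $i\in\{1,\dots,k\}$ and an index $J\ne i$ with $\beta_J>0$. Let $h$ be supported on $\{1,\dots,k\}\setminus\{i,J\}$, with
\[
0\le h_l\le\tfrac\eta2\min\{1,\beta_J/\beta_l\}.
\]
Given $x_i$, move the other coordinates successively by the vectors $x_ih_l(e_l-(\beta_l/\beta_J)e_J)$. These moves preserve $\sum_{j\ge0}\beta_jx_j$, and they change each coordinate $l\ne J$ with probability at most $\eta/2$. Then add $x_i\ip h\beta/\beta_J$ to coordinate $J$, which restores its conditional mean to zero.

The result $(x_0',x')$ has the law of $(x_0,x+x_ih)$, and
\[
y=\ip{x'}{\beta'}+\sigma x_0',\qquad\beta'=\beta-\ip h\beta e_i .
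\]
The new noise is independent of $x'$. The new design is well conditioned because $\|h\|_2\le1/2$. We use two choices.
\begin{itemize}
\item Take $i=k$, $J=0$, and $h_l=\frac\eta2\min\{1,\sigma/\beta_l\}$ for $l<k$. Coordinate $0$ is unobserved, so \eqref{couple} holds. Also $\ip h\beta\ge\frac\eta4\sum_{l=1}^k\min\{\beta_l,\sigma\}$.
\item Take $i=1$, $h_l=\eta/2$ for $g+1<l\le k$, and $J$ uniform on $\{2,\dots,g+1\}$. Neither $\beta'$ nor the law of $(x_0',x')$ depends on $J$. Each candidate for $J$ is changed with probability at most $1/g$, so \eqref{couple} holds. Also $\ip h\beta\ge\frac\eta2\tail_{5/\eta}(\beta)$.
\end{itemize}
This proves (i).

\subsection{Sub-Gaussian Designs}
Assume $\tail_{5/\eta}(\beta)>0$. Split $\{2,\dots,k\}$ into consecutive blocks $I_0,\dots,I_M$ of size $g$, leaving fewer than $g$ indices unused. Then $M\ge1$. Draw $J_l$ uniformly from $I_l$, independently for each $l$. Put $\theta=\sum_{l=1}^M\max_{j\in I_l}\beta_j$. Since the coefficients are sorted,
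\[
\theta\ge\frac1g\sum_{j>2g+1}\beta_j\ge\frac\eta3\tail_{5/\eta}(\beta),
\qquad
0\le\theta-\sum_{l=1}^M\beta_{J_l}\le\max_{j\in I_1}\beta_j\le\beta_{J_0}.
\]
The second chain follows by telescoping. Thus $\chi=(\theta-\sum_{l\ge1}\beta_{J_l})/\beta_{J_0}$ lies in $[0,1]$, and the random vector
\[
\Delta=\sqrt{\log g}\,\Big(\chi e_{J_0}+\sum_{l=1}^Me_{J_l}\Big)
\]
satisfies $\ip\Delta\beta=\theta\sqrt{\log g}$ for every draw.

Let $x_1$ be a random sign and let the other coordinates of $x$ be standard normal. Take these coordinates, $\Delta$ and $\xi\sim\mathcal N(0,\sigma^2)$ to be independent. Set $x'=x+x_1\Delta$. Then \eqref{couple} holds, $x'$ is centered, and
\[
y=\ip{x'}{\beta'}+\xi,\qquad\beta'=\beta-\theta\sqrt{\log g}\;e_1 .
\]
The distance $\|\beta-\beta'\|_2$ is as claimed. It remains to check that $x'$ is well conditioned.

Fix $v$ and put $Y_l=\sqrt{\log g}\,|v_{J_l}|$. These variables are independent, and $|\ip\Delta v|\le\sum_{l\ge0}Y_l$. If $v_{I_l}\ne0$, the inequality $g^z\le1+(g-1)z$ on $[0,1]$ gives $\E\exp(Y_l^2/\|v_{I_l}\|_2^2)\le2$. So $\sum_l(Y_l-\E Y_l)$ has sub-Gaussian norm at most $C\|v\|_2$. By the assumption on $\eta$,
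\[
\sum_l\E Y_l\le\frac{\sqrt{k\log g}}g\|v\|_2\le C\|v\|_2 .
\]
Hence $\ip{x'}v$ is sub-Gaussian with parameter $C\|v\|_2$, and $\|\E\Delta\|_2\le C$. Write $v_{-1}$ for $v$ with its first entry set to zero. Since $\Delta_1=0$,
\[
\E\ip{x'}v^2\ge\|v_{-1}\|_2^2+\big(v_1+\ip{\E\Delta}{v_{-1}}\big)^2\gtrsim\|v\|_2^2 .
\]
This proves (ii). \qed

\section{Proof of Theorem 3}
Apply Ekeland's variational principle \cite{Eke} to $F$ with the norm $N$. It gives a point $\hat\beta$ that satisfies \eqref{weakopt} and $N(\hat\beta-\tilde\beta)\le\omega$. The proof of Theorem~\ref{main} applies to $\hat\beta$, and $\|\hat\beta-\tilde\beta\|_\Sigma\le\omega/\gamma$. This proves the first claim.

By the second form of \eqref{loss}, minimizing $F$ is a second-order cone program. For the screening, we show that $\Phi$ is convex. For $\theta\in[0,1]$ and even $q$, the binary form
\[
\theta u_1^q+(1-\theta)u_2^q-(\theta u_1+(1-\theta)u_2)^q
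\]
is nonnegative, and hence a sum of squares. Substitute $u_1=\ip{z_i}v$ and $u_2=\ip{z_i'}v$. It follows that the convex combination of pairs $(h,E)$ for $Z$ and $Z'$ is a valid pair for $\theta Z+(1-\theta)Z'$.

Taking $E=\avg_iz_i^{\otimes q}$ shows that $\Phi(Z)\le\|Z\|_{\max}^q/\rho$. The value $\Phi(Z)$ is given by a semidefinite program of size $p^{O(q)}$ with bounded solutions. The ellipsoid method therefore minimizes $\Phi$ over the bounded polytope \eqref{polytope} to the required accuracy in polynomial time \cite{GLS}. \qed

\end{document}
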